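# How Many Horizons Determine a Local Update Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can two groupings of the same quadratic losses produce identical local updates before they separate? The known bound is the number $q$ of distinct Hessian eigenvalues, which can be $2Kd$ for $K$ children in dimension $d$. We show that the exact worst-case depth for equal-mass children is $(K-1)d+1$. Maps that agree through this horizon agree at every horizon and step size, with no assumption on spectra, spectral weights or commutation. For every $K\ge2$ and $d\ge1$, two partitions of one strictly convex loss pool first separate at precisely that horizon. The same depth is exact for arbitrary masses with a common eigenvalue histogram. Typical instances need far less: with known masses, $K+1$ horizons determine almost every list of children, in any dimension. We also find the exact depth at a prescribed input, and show that $\Theta(Kd)$ logged local steps are necessary and sufficient to reconstruct all maps.

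## 1 Introduction

In local optimization, each group of losses, called a child, takes several gradient steps, and the resulting parameters are averaged (McMahan et al., 2017). For quadratic children the averaged update has a closed form (Charles & Konečný, 2021). Anonymous (2027) posed the inverse question of which early updates determine the later ones.

Their main identification result, Theorem 2 of that paper, concerns two decompositions whose Hessians have $q$ distinct eigenvalues in total. Agreement at one input through $q$ horizons persists forever at that input. It extends to all inputs if the matrix spectral weights are assumed to coincide. In that case, agreement through $q-1$ horizons bounds the next gap by
$$B_q=G|\eta|^q\Delta^{q-1}/2^{2q-4}.$$
Here $\eta$ is the step size, $G$ bounds the child gradients, and $\Delta$ is the width of the spectral interval. Without shared weights, they give a test using $q$ horizons at each of $d+1$ inputs and make no claim of minimality.

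We determine how many horizons are needed. Table 1 compares the results.

Our contributions are:

1. The exact depth $(K-1)d+1$ for the whole map, attained by partitions of the same losses. One random input suffices to run the test.
2. The exact depth and largest gap at a prescribed input, for every fixed list of Hessians. The bounds $q$ and $B_q$ follow from these formulas.
3. The dimension-free depth $K+1$ for almost every decomposition with known masses, and a reconstruction of all maps from at most $4Kd$ local steps.

**Table 1.** Identification with $K$ children per decomposition in dimension $d$. Each entry carries the hypotheses of its theorem.

| Quantity | Anonymous (2027) | This paper |
|---|---|---|
| Depth for the whole map | $q\le 2Kd$ | Exactly $(K-1)d+1$ in the worst case (Theorem 1) |
| Depth at a prescribed input | $q$ | Exactly a Krylov index $\nu^*\le q$ (Theorem 2) |
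| Gap after early agreement | At most $B_q$ at horizon $q$ | Exact maximum for each Hessian list and horizon (Theorem 2) |
| Depth for almost every decomposition | $q\ge Kd$ | $K+1$ (Theorem 3) |
| Local steps to reconstruct all maps | $O(Kd^2)$, spectrum supplied | $\Theta(Kd)$, spectrum unknown (Theorem 4) |

**Relation to closest work.** The model, the reduction to moments, and the row–column construction of a common loss pool come from Anonymous (2027). Flat extension of moment matrices (Curto & Fialkow, 1996; Bakonyi & Woerdeman, 2011) and partial realization (Tether, 1970) apply to the same moments. They give depths of about $2(K-1)d$ in the worst case and $2K$ generically. For equal masses, Newton's identities applied to traces give the elementary bound $Kd$. Reaching the exact value takes two further ingredients: a rank-one reduction followed by a count of nonreal zeros, and a noncommuting extremal family.

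Melánová et al. (2021) and Lindberg et al. (2021) study recovery from scalar power sums and from mixture moments with known weights. Taveira Blomenhofer et al. (2022) treat powers of quadratic forms, which differ from matrix powers. Our proof of Theorem 3 follows the tangential-contact idea used there and by Chiantini & Ottaviani (2012). Theorems 2 and 4 adapt classical tools: Hilbert-space optimal recovery (Golomb & Weinberger, 1959) and band Lanczos with deflation (Ruhe, 1979).

## 2 Local updates as matrix power sums

A *decomposition* consists of masses $p_k>0$ summing to one and children
$$F_k(w)=\tfrac12w^\top H_kw+g_k^\top w,\qquad w\in\mathbb R^d,\quad k=1,\dots,K,$$
with $H_k$ symmetric positive definite. Averaging the endpoints of $E$ full-gradient steps of size $\eta\neq0$ gives
$$P_E(w)=w+\sum_kp_k\phi_E(H_k)(H_kw+g_k),\qquad \phi_E(z)=-\eta\sum_{t=0}^{E-1}(1-\eta z)^t.$$
Superscripts $s\in\{0,1\}$ label two decompositions. They are *equivalent* if their maps agree at every input, horizon and step size.

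Define the power sums and gradient moments
$$S_j=\sum_kp_kH_k^j,\qquad M_j=\sum_kp_kH_k^jg_k .$$
The polynomial $\phi_E$ has degree exactly $E-1$. Hence the endpoints from $w$ at horizons $1,\dots,r$ carry the same information as
$$M_j+S_{j+1}w,\qquad 0\le j<r. \tag{1}$$
In particular, two decompositions have the same maps through horizon $r$ exactly when they share $S_1,\dots,S_r$ and $M_0,\dots,M_{r-1}$.

The *spectral weights* are $W_\lambda=\sum_kp_k\Pi_{k,\lambda}$, where $\Pi_{k,\lambda}$ projects onto the $\lambda$-eigenspace of $H_k$. They are positive semidefinite and sum to $I$. The *eigenvalue histogram* is the scalar function $\lambda\mapsto\operatorname{tr}W_\lambda$.

We stack the children in $\mathbb R^{Kd}$ by setting
$$\mathbf H=\operatorname{diag}(H_1,\dots,H_K),\qquad Jv=(\sqrt{p_k}\,v)_k,\qquad \gamma=(\sqrt{p_k}\,g_k)_k .$$
Then $S_j=J^\top\mathbf H^jJ$ and $M_j=J^\top\mathbf H^j\gamma$. Let $\mathcal K_r$ be the span of the columns of $J,\mathbf HJ,\dots,\mathbf H^{r-1}J$, with $\mathcal K_0=\{0\}$. The *Krylov index* $\nu$ is the least $r$ with $\mathcal K_{r+1}=\mathcal K_r$. It is at most $(K-1)d+1$, and equals $K$ for almost every Hessian list (Lemma 1).

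## 3 The exact depth for the whole map

Throughout, write
$$D=(K-1)d+1 .$$

**Theorem 1 (Exact identification depth).** *Consider two $K$-child decompositions in dimension $d$. Suppose that all masses equal $1/K$, or that the masses are arbitrary and the eigenvalue histograms agree. If the maps agree at horizons $1,\dots,D$ for one $\eta\ne0$, then the decompositions are equivalent.*

*The depth is optimal for every $K\ge2$ and $d\ge1$. Given $0<a<b<2a$, there are two equal-mass $K$-child partitions of the same $K^2$ equal-weight strictly convex quadratic atoms, with child spectra in $[a,b]$ and every child minimized at zero. Their maps agree through horizon $D-1$, while*
$$\|P_D^1(e_1)-P_D^0(e_1)\|\ge 2\left(\frac{|\eta|(b-a)}{4}\right)^{D}. \tag{2}$$

With zero gradients, the equal-mass case is a sharp matrix analogue of a consequence of Newton's identities. If two $K$-tuples of real symmetric $d\times d$ matrices share their first $(K-1)d+1$ power sums, they share all of them. Positive definiteness is immaterial here, since one can add a multiple of $I$ to every matrix.

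The proof studies the difference of the two averaged resolvents. Agreement through $D$ horizons forces this rational matrix to have rank at most one. If it is nonzero and its range sweeps out $d'$ dimensions, its trace has at least $2(d'-1)$ nonreal zeros. For equal masses, $K$ times that trace is the logarithmic derivative of a ratio of real-rooted polynomials. Rolle's theorem then leaves too few nonreal zeros.

The extremal children couple the two ends of a path through a planar reflection. Detecting each further harmonic of the reflection angle takes $d$ more horizons. Appendix B gives both arguments. Theorem 2 shows that $D$ is also optimal under the histogram hypothesis.

**Corollary 1 (One random input).** *Fix two inequivalent decompositions satisfying either mass hypothesis of Theorem 1. The inputs at which they agree through $D$ horizons form a proper affine subspace or the empty set. A single input drawn from a density therefore separates them within $D$ steps with probability one.*

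*Proof.* By Theorem 1, one of the affine maps $P_E^1-P_E^0$ with $E\le D$ is nonzero. □

## 4 What a prescribed input identifies

A prescribed input can hide a difference for longer. Given two decompositions with $K_0$ and $K_1$ children, pool their children and halve every mass. In this section $\mathbf H$, $J$ and $\mathcal K_r$ refer to the pooled list. Let $\nu^*$ be its Krylov index, $q$ its number of distinct eigenvalues, and $Q_r$ the orthogonal projector onto $\mathcal K_r$.

**Theorem 2 (Exact depth and gap for fixed Hessians).** *Fix the masses, the Hessians, an input $w_0$, a bound $G>0$ and integers $1\le r<L$. Let the gradients vary subject to $\frac12\sum_{s,k}p_k^s\|\nabla F_k^s(w_0)\|^2\le G^2$ and agreement at $w_0$ through horizon $r$. Then*
$$\max\|P_L^1(w_0)-P_L^0(w_0)\|=2G\,\|(I-Q_r)\phi_L(\mathbf H)J\|_{\rm op}. \tag{3}$$
*This quantity vanishes for all $L>r$ exactly when $r\ge\nu^*$, and*
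$$\nu^*\le\min\{q,\ (K_0+K_1-1)d+1\}.$$
*If the spectra lie in an interval of length $\Delta$, then (3) at $L=r+1$ is at most $G|\eta|^{r+1}\Delta^r/2^{2r-2}$.*

*For all $K\ge2$ and $d\ge1$, there are equal-mass $K$-child partitions of one strictly convex pool that first disagree at $w_0$ at horizon $(2K-1)d+1$. There are others, with identical Hessian lists, whose maps first disagree at horizon $D$.*

Taking $r=q-1$ recovers the bound $B_q$, under a mean-square gradient constraint in place of a uniform one. When the spectral weights agree, the gap does not depend on the input, so (3) then holds at every input. Appendix C contains the proof.

## 5 When the dimension drops out

The long delays above require special Hessians.

**Theorem 3 (Generic depth).** *Fix positive masses $p_1,\dots,p_K$. For Lebesgue-almost every Hessian list and all gradients, the following holds. Any $K$-child decomposition with the same masses and the same maps at horizons $1,\dots,K+1$ has the same weighted children, up to order.*

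*For equal masses and $K,d\ge2$, the depth $K+1$ is optimal. On a set of Hessian lists of positive measure, with zero gradients, an inequivalent equal-mass decomposition matches the first $K$ maps.*

Only the reference decomposition is generic. The competitor may be chosen adversarially. The proof in Appendix D differentiates $S_{K+1}$ as a local function of $S_1,\dots,S_K$. This derivative defines a matrix polynomial whose rank-one null vectors reveal the eigenpairs of the children.

For reconstruction, charge $r$ *local steps* for a run from one input logged through horizon $r$. A run may be extended after its earlier endpoints have been seen.

**Theorem 4 (Reconstruction without the spectrum).** *A deterministic procedure, given only $d$ and $\eta$, computes every $S_j$ and $M_j$ of any decomposition. For $K$ children it uses at most $2Kd+2\nu\le4Kd$ local steps and no horizon beyond $2\nu$. Hence agreement of the maps through $2\nu\le2D$ horizons implies equivalence, whatever the competitor's masses and number of children.*

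*For $K\ge2$, every deterministic procedure that is correct on all equal-mass $K$-child decompositions needs at least $D$ local steps in the worst case.*

The upper and lower bounds differ by a factor of at most six. Appendix E describes the procedure.

## 6 Discussion and conclusion

For equal-mass children, the whole map is determined at horizon $(K-1)d+1$ in the worst case and by horizon $K+1$ almost always. Neither statement requires a hypothesis on the matrix spectral weights.

All results concern exact logs of quadratic children, and we make no claim about numerical conditioning. When the masses are unrestricted and the histograms may differ, Theorems 1 and 4 place the worst-case depth between $D$ and $2D$. We do not determine its exact value in that case.

## References

Anonymous. What determines a local update map? Submission to ICLR 2027.

M. Bakonyi and H. J. Woerdeman. *Matrix Completions, Moments, and Sums of Hermitian Squares*. Princeton University Press, 2011.

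Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*, 2021.

L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119(568), 1996.

M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*. University of Wisconsin Press, 1959.

J. Lindberg, C. Améndola, and J. I. Rodriguez. Estimating Gaussian mixtures using sparse polynomial moment systems. arXiv:2106.15675, 2021.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

H. Melánová, B. Sturmfels, and R. Winter. Recovery from power sums. arXiv:2106.13981, 2021.

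A. Ruhe. Implementation aspects of band Lanczos algorithms for computation of eigenvalues of large sparse symmetric matrices. *Mathematics of Computation*, 33, 1979.

A. Taveira Blomenhofer, A. Casarotti, M. Michałek, and A. Oneto. Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. arXiv:2204.09356, 2022.

A. J. Tether. Construction of minimal linear state-variable models from finite input-output data. *IEEE Transactions on Automatic Control*, 15, 1970.

## A Krylov spaces and common loss pools

Put $\rho_j=\dim\mathcal K_{j+1}-\dim\mathcal K_j$. For a vector polynomial $x(z)=\sum_lx_lz^l$ with $x_l\in\mathbb R^d$, put $\mathcal Lx=\sum_l\mathbf H^lJx_l$. Symmetry of $\mathbf H$ gives
$$\langle\mathcal Lx,\mathbf H^t\mathcal Ly\rangle=\sum_{l,l'}x_l^\top S_{l+l'+t}\,y_{l'}. \tag{4}$$

**Lemma 1.** *Let $\mathbf H$ have $q$ distinct eigenvalues.*

*(i) The sequence $\rho_j$ is nonincreasing, with $\rho_0=d$. Moreover $\nu\le\min\{q,(K-1)d+1\}$ and $\dim\mathcal K_\nu\ge q$. For almost every Hessian list, $[J,\mathbf HJ,\dots,\mathbf H^{K-1}J]$ is invertible and $\nu=K$.*

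*(ii) Among polynomials $x$ with $\deg x\le m$ and $\mathcal Lx=0$, the coefficients $x_m$ form a subspace of dimension $d-\rho_m$.*

*(iii) If $S_j^0=S_j^1$ for $j\le2m$, then $\mathcal L^0x\mapsto\mathcal L^1x$, for $\deg x\le m$, is a well-defined isometry of $\mathcal K^0_{m+1}$ onto $\mathcal K^1_{m+1}$.*

*Proof.* (i) The map $J$ is an isometry, and $\mathbf H$ induces a surjection $\mathcal K_{j+1}/\mathcal K_j\to\mathcal K_{j+2}/\mathcal K_{j+1}$. This proves the claims on $\rho_j$. It also gives $d+\nu-1\le\dim\mathcal K_\nu\le Kd$. The minimal polynomial of $\mathbf H$ has degree $q$, so $\nu\le q$.

The space $\mathcal K_\nu$ is $\mathbf H$-invariant. It therefore contains the range of $\boldsymbol\Pi_\lambda J$ for each eigenprojector $\boldsymbol\Pi_\lambda$ of $\mathbf H$. These $q$ ranges are mutually orthogonal, and nonzero because $J^\top\boldsymbol\Pi_\lambda J=W_\lambda\neq0$. Finally, $\det[J,\dots,\mathbf H^{K-1}J]$ is a polynomial in the Hessians, and it is nonzero at $H_k=kI$ by Vandermonde's formula.

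(ii) This subspace is the kernel of the surjection $v\mapsto\mathbf H^mJv$ from $\mathbb R^d$ to $\mathcal K_{m+1}/\mathcal K_m$.

(iii) Apply (4) with $t=0$. □

**Lemma 2 (Row–column pool; Anonymous, 2027).** *Two equal-mass $K$-child decompositions with the same $S_1$ and $M_0$, and with spectra in $[a,b]$ where $b<2a$, are partitions of the same $K^2$ equal-weight strictly convex quadratic atoms.*

*Proof.* They have a common mean objective $\bar F$. The atoms $\ell_{ij}=F_i^0+F_j^1-\bar F$ have row means $F_i^0$ and column means $F_j^1$. Their Hessians are at least $(2a-b)I$. □

## B Identification at depth $(K-1)d+1$

This appendix proves Theorem 1. In B.1–B.3 we assume that $S_j^0=S_j^1$ for $j\le D$ and $M_j^0=M_j^1$ for $j<D$. Define
$$R^s(z)=\sum_kp_k^s(zI-H_k^s)^{-1}=\sum_\lambda\frac{W_\lambda^s}{z-\lambda},\qquad \Gamma=R^0-R^1 .$$
At infinity, $R^s(z)=\sum_{j\ge0}S_j^sz^{-j-1}$, so
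$$\Gamma(z)=O(z^{-D-2}). \tag{5}$$
All power sums agree exactly when $\Gamma=0$.

### B.1 Reduction to rank one

**Lemma 3.** *For arbitrary masses, $\Gamma$ has rank at most one over $\mathbb R(z)$.*

*Proof.* Put $m=\lfloor D/2\rfloor$ and compute $\rho_m$ on side $0$.

Suppose first that $\rho_m\ge2$. Monotonicity gives
$$Kd\ge\dim\mathcal K^0_{m+1}\ge d+2m\ge d+D-1=Kd.$$
Thus $D=2m+1$, and the isometry $U$ of Lemma 1(iii) is an orthogonal map of the whole space $\mathbb R^{Kd}$. It satisfies $UJ^0=J^1$. For polynomials of degree at most $m$, equation (4) with $t=1$ involves only $S_j$ with $j\le D$. Hence $U$ conjugates the stacked Hessian of side $0$ to that of side $1$. All power sums then agree, and $\Gamma=0$.

Suppose now that $\rho_m\le1$. Lemma 1(ii) supplies $d-1$ polynomials $x$ of degree $m$ with $\mathcal L^0x=0$ and linearly independent leading coefficients. They are therefore independent over $\mathbb R(z)$. By Lemma 1(iii), each also satisfies $\mathcal L^1x=0$. On either side, it follows that
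$$R(z)x(z)=\sum_lJ^\top(zI-\mathbf H)^{-1}(z^lI-\mathbf H^l)Jx_l,$$
which is a polynomial. So $\Gamma x$ is a polynomial, and it tends to zero at infinity by (5). Hence $\Gamma x=0$ for $d-1$ independent vectors $x$. □

### B.2 Excluding rank one

**Lemma 4.** *Let $B$ and $C\ne0$ be coprime real polynomials of degrees $n>c$, where $B$ has only real zeros. Then $C'B-CB'$ has degree $n+c-1$ and at most $2c$ nonreal zeros, counted with multiplicity.*

*Proof.* The coefficient of $z^{n+c-1}$ is $c-n$ times the product of the leading coefficients, which gives the degree.

Let $B$ have $t$ distinct zeros. At these points $C'B-CB'$ vanishes with total multiplicity at least $n-t$. At most $c$ of the $t-1$ gaps between them contain a zero of $C$. On the closure of any other gap, $B/C$ is smooth and vanishes at both ends. Rolle's theorem gives a zero of $C'B-CB'$ inside that gap. There are thus at least $n-1-c$ real zeros, leaving at most $2c$ others. □

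Suppose $\Gamma\ne0$. Let $u(z)$ be a real vector polynomial that spans its column space over $\mathbb R(z)$ and whose entries have no common factor. Then $u$ vanishes nowhere in $\mathbb C$. Since $\Gamma$ is symmetric,
$$\Gamma=f\,uu^\top,\qquad \operatorname{tr}\Gamma=f\,u^\top u\ne0$$
for some nonzero $f\in\mathbb R(z)$. A common histogram would give $\operatorname{tr}\Gamma=0$, so that case is finished. Assume from now on that all masses are $1/K$.

**The trace is a logarithmic derivative.** Write
$$\frac{\prod_k\det(zI-H_k^0)}{\prod_k\det(zI-H_k^1)}=\frac AB$$
with $A$ and $B$ monic and coprime. They have only real zeros and a common degree $n$. With $C=A-B$,
$$K\operatorname{tr}\Gamma=\frac{A'}A-\frac{B'}B=\frac{C'B-CB'}{AB}. \tag{6}$$
Since the trace is nonzero, $C\neq0$. It is coprime to $B$ and has degree $c<n$. By Lemma 4, the right side of (6) has exact order $z^{c-n-1}$ at infinity. Comparison with (5) gives
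$$D\le n-c-1. \tag{7}$$

Let $d'\le d$ be the dimension of the span of the coefficient vectors of $u$. We bound $n$ above and $c$ below in terms of $d'$.

**An upper bound on $n$.** Let $\Pi$ be the orthogonal projector onto that span. Then $\Pi\Gamma=\Gamma$. Taking residues gives $\Pi(W_\lambda^0-W_\lambda^1)=W_\lambda^0-W_\lambda^1$. Both $\operatorname{tr}(\Pi W_\lambda^0)$ and $\operatorname{tr}(\Pi W_\lambda^1)$ are nonnegative, so
$$\big(\operatorname{tr}(W_\lambda^0-W_\lambda^1)\big)_+\le\operatorname{tr}(\Pi W_\lambda^0).$$
The positive residues of (6) are the multiplicities of the zeros of $A$, and they sum to $n$. Since $\sum_\lambda W^0_\lambda=I$,
$$n\le K\sum_\lambda\operatorname{tr}(\Pi W_\lambda^0)=Kd'. \tag{8}$$

**A lower bound on $c$.** Let $e=\deg u$. The polynomial $u^\top u$ has degree $2e$ and is positive on $\mathbb R$, so all its zeros are nonreal. The function $f$ has no nonreal pole: at any nonreal point some $u_i$ is nonzero, and $f=\Gamma_{ii}/u_i^2$ is regular there. Hence $\operatorname{tr}\Gamma$, and with it $C'B-CB'$, has at least $2e$ nonreal zeros with multiplicity. Lemma 4 gives $e\le c$. As $u$ has $e+1$ coefficient vectors,
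$$d'\le c+1. \tag{9}$$

Combining (7)–(9) yields $D\le Kd'-d'\le(K-1)d$, a contradiction. Therefore $\Gamma=0$.

### B.3 The gradient moments

Let $\nu\le D$ be the Krylov index of side $0$. For each $v\in\mathbb R^d$, Lemma 1(ii) gives a polynomial $x$ with $\deg x\le\nu$, $x_\nu=v$ and $\mathcal L^0x=0$. All power sums agree, so also $\mathcal L^1x=0$. Taking the inner product with $\mathbf H^t\gamma$ on each side gives
$$v^\top M^s_{t+\nu}=-\sum_{l<\nu}x_l^\top M^s_{t+l},\qquad t\ge0.$$
The two sequences satisfy the same recurrence and share their first $\nu$ terms. They therefore coincide, and (1) proves equivalence.

### B.4 Partitions that attain the depth

Let $K,d\ge2$. Let $T$ be the adjacency matrix of the path $1,2,\dots,d$, and let $V=[e_1,e_d]\in\mathbb R^{d\times2}$. Define
$$X_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad Z_\theta=T+VX_\theta V^\top,\qquad \theta_k^s=\frac{(2k+s)\pi}{K}.$$
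We have $|x^\top Tx|\le2\|x\|^2-x_1^2-x_d^2$ and $\|X_\theta\|_{\rm op}=1$. Hence $\|Z_\theta\|_{\rm op}\le2$.

Put $\Sigma=X_{\pi/2}$. Reversal symmetry of the path gives $V^\top T^lV=\alpha_lI+\beta_l\Sigma$. Here $\beta_l$ counts walks of length $l$ between the two ends. Thus $\beta_l=0$ for $l<d-1$, and $\beta_{d-1}=1$.

The matrix $Z_\theta^j-T^j$ is the sum of the words
$$T^{l_0}V\,X_\theta\,(V^\top T^{l_1}V)\,X_\theta\cdots(V^\top T^{l_{n-1}}V)\,X_\theta\,V^\top T^{l_n},$$
over $n\ge1$ and $l_i\ge0$ with $n+\sum_il_i=j$. Expand each bracket into its $I$ and $\Sigma$ parts. A nonzero term that selects $\Sigma$ exactly $h$ times has $n\ge h+1$, so
$$j\ge n+h(d-1)\ge hd+1. \tag{10}$$
Since $X_\theta^2=I$, such a term reduces to a product with at most $h+1$ factors $X_\theta$. Its entries are trigonometric polynomials of degree at most $h+1$.

The mean of a trigonometric polynomial of degree less than $K$ over $K$ equally spaced angles is its constant coefficient. Terms with $h\le K-2$ therefore have the same mean on both sides. By (10), these are all the terms when $j<D$.

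When $j=D$, exactly one further term occurs. It has $h=K-1$, $n=K$, $l_0=l_K=0$, and every other $l_i$ equal to $d-1$. The product $X_\theta\Sigma$ is the rotation by $\theta-\pi/2$, so this term is
$$V(X_\theta\Sigma)^{K-1}X_\theta V^\top=VX_{K\theta-(K-1)\pi/2}V^\top .$$
At every angle $\theta_k^s$ it equals $(-1)^sVX_{-(K-1)\pi/2}V^\top$. Consequently the means of $Z_\theta^D$ differ by a matrix that sends $e_1$ to a vector of norm $2$.

For $d=1$, use $Z_\theta=2\cos\theta$ with the same angles. Powers below $D=K$ have equal means. The top harmonic of $Z_\theta^K$ is $2\cos K\theta$, so the $K$th means differ by $4$.

In either case take
$$H_k^s=\frac{a+b}2I+\frac{b-a}4Z_{\theta_k^s},\qquad g_k^s=0 .$$
The spectra lie in $[a,b]$, and the power sums agree below order $D$. Also $P_D^1(w)-P_D^0(w)=(-\eta)^D(S_D^1-S_D^0)w$, which proves (2). Since $D\ge2$, the mean Hessians agree, and Lemma 2 supplies the common pool. □

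## C Depth and disagreement at one input

This appendix proves Theorem 2.

**The gap formula.** Let $\xi$ have blocks $(-1)^{s+1}\sqrt{p_k^s/2}\,\nabla F_k^s(w_0)$. It ranges over the whole pooled space as the gradients vary, and
$$P_E^1(w_0)-P_E^0(w_0)=2J^\top\phi_E(\mathbf H)\xi .$$
The constraints say exactly that $\|\xi\|\le G$ and $\xi\perp\mathcal K_r$. This proves (3).

If $r\ge\nu^*$, then $\mathcal K_r$ is invariant and (3) vanishes. For every $r$ we have
$$(I-Q_r)\phi_{r+1}(\mathbf H)J=(-\eta)^{r+1}(I-Q_r)\tau(\mathbf H)J,$$
where $\tau$ is any monic polynomial of degree $r$. This is nonzero when $r<\nu^*$. The monic Chebyshev polynomial has uniform norm $\Delta^r/2^{2r-1}$ on the spectral interval, which gives the stated bound. Lemma 1(i) bounds $\nu^*$.

**The extremal lists.** Consider children with matrices $T+te_de_d^\top$, where $t$ takes $n$ distinct values and $T=0$ if $d=1$. We claim that their Krylov index is $(n-1)d+1$.

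Merging identical children does not change the power sums. By (4) it does not change the index, so Lemma 1(i) gives the upper bound.

For the lower bound, note that $\mathbf HJ-JT$ has rank at most one. Hence $\rho_1\le1$ and $\dim\mathcal K_\nu\le d+\nu-1$. It suffices, by Lemma 1(i), to exhibit $nd$ distinct eigenvalues.

The first $d-1$ rows of $(T+te_de_d^\top)u=\lambda u$ determine $u$ from $u_1$ and $\lambda$, independently of $t$. So each matrix has simple spectrum. An eigenvalue shared by two values of $t$ would have a shared eigenvector, and the last row would force $u_d=0$. Rows $d,d-1,\dots,2$ would then force $u=0$. This proves the claim.

Now choose $2K$ distinct values of $t$, split into two groups of $K$ that each sum to zero. One choice is $(1,\dots,K-1,-K(K-1)/2)$ and $\sqrt2$ times this list. Then $\nu^*=(2K-1)d+1$. Using the first list on both sides instead gives $\nu^*=D$.

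A common scaling and shift preserves the Krylov spaces and puts the spectra in $[a,b]$ with $b<2a$. Formula (3) with $r=\nu^*-1\ge1$ gives gradients that first produce disagreement at horizon $\nu^*$. The mean Hessians agree, and agreement at horizon one makes the mean gradients agree. Lemma 2 supplies the pool. With identical Hessian lists the gap is independent of the input, which proves the last assertion. □

## D Generic recovery from $K+1$ horizons

This appendix proves Theorem 3. Let $\mathcal S$ be the space of real symmetric $d\times d$ matrices, and let $N=\dim\mathcal S$. For $H=(H_1,\dots,H_K)\in\mathcal S^K$, put $\Phi(H)=(S_1,\dots,S_K)$. Call $H$ *regular* if the derivative $\mathrm d\Phi(H)$ is invertible. For regular $H$, define
$$\Theta_H=\mathrm dS_{K+1}(H)\circ\mathrm d\Phi(H)^{-1},$$
$$\mathcal Q_H(z)X=(K+1)z^KX-\Theta_H(X,2zX,\dots,Kz^{K-1}X).$$
Thus $\mathcal Q_H(z)$ is a polynomial family of linear operators on $\mathcal S$, with coefficients rational in $H$. Its determinant has degree $KN$ and leading coefficient $(K+1)^N$.

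Suppose $H_ku=\lambda u$ with $\|u\|=1$. The derivative of $S_j$ as $H_k$ moves in direction $uu^\top/p_k$ is $j\lambda^{j-1}uu^\top$. Hence
$$\mathcal Q_H(\lambda)\,uu^\top=0. \tag{11}$$

### D.1 The derivative reveals the eigenpairs

**Lemma 5.** *Almost every $H$ is regular, has $Kd$ distinct eigenvalues, and has the following property. Every real solution $(\lambda,u)$ of (11) with $\|u\|=1$ is an eigenpair of some $H_k$.*

*Proof.* Let $\chi(z)=\prod_k\det(zI-H_k)$, and let $\omega$ be the polynomial quotient of $\det\mathcal Q_H$ by $\chi$. With $\mathbf 1$ the all-ones vector, put
$$Y(z)=\operatorname{adj}(\mathcal Q_H(z))\,[\mathbf 1\mathbf 1^\top],\qquad \psi=\operatorname{tr}(Y^2)-(\operatorname{tr}Y)^2 .$$
Consider three conditions:

- $H$ is regular.
- Both $\chi$ and $\det\mathcal Q_H$ have only simple zeros.
- The polynomials $\omega$ and $\psi$ have no common zero.

*The conditions imply the property.* By (11) and simplicity, $\det\mathcal Q_H=\chi\omega$. Let $(\lambda,u)$ solve (11). Since $\lambda$ is a simple zero of the determinant, $\ker\mathcal Q_H(\lambda)$ is spanned by $uu^\top$. The matrix $Y(\lambda)$ lies in this kernel, so $\psi(\lambda)=0$. Hence $\omega(\lambda)\ne0$ and $\chi(\lambda)=0$. Some $H_k$ therefore has a unit eigenvector $v$ for $\lambda$. By (11), $vv^\top$ lies in the same kernel, so $u=\pm v$.

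*The conditions hold almost everywhere.* They express the nonvanishing of a Jacobian, two discriminants and a resultant. These are rational functions of $H$, because $\chi$, $\omega$ and $\det\mathcal Q_H$ have constant leading coefficients. It suffices to find one $H$ satisfying all three conditions.

Take $H_k=\operatorname{diag}(h_{k1},\dots,h_{kd})$ with $h_{ki}=k+\varepsilon2^i$ and small $\varepsilon>0$. Use the basis $X_{ii}=e_ie_i^\top$ and $X_{il}=e_ie_l^\top+e_le_i^\top$ for $i<l$. Write $[x,y]\pi$ for the divided difference of a polynomial $\pi$, equal to $\pi'(x)$ when $x=y$.

The derivative of $H_k^j$ in direction $X_{il}$ is $([h_{ki},h_{kl}]z^j)X_{il}$. So $\mathrm d\Phi$ splits into one $K\times K$ block for each pair $i\le l$. As $\varepsilon\to0$, every block tends to the invertible matrix $(p_k\,jk^{j-1})_{j,k}$. Hence $H$ is regular for small $\varepsilon$, and
$$\mathcal Q_H(z)X_{il}=\pi_{il}'(z)X_{il}.$$
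Here $\pi_{il}$ is the monic polynomial of degree $K+1$ with zero constant term that satisfies $[h_{ki},h_{kl}]\pi_{il}=0$ for all $k$.

As $\varepsilon\to0$, the polynomial $\pi_{il}'$ tends to $(K+1)\prod_k(z-k)$, whose zeros are simple. Each divided difference equals the derivative at the midpoint up to $O(\varepsilon^2)$. The zeros of $\pi_{il}'$ are therefore
$$k+\tfrac12\varepsilon(2^i+2^l)+O(\varepsilon^2),\qquad k=1,\dots,K.$$
The sums $2^i+2^l$ with $i\le l$ are distinct. So $\det\mathcal Q_H$ has $KN$ distinct zeros for small $\varepsilon$.

The zeros with $i=l$ are exactly those of $\chi$, and the others are those of $\omega$. At a zero of $\pi'_{il}$ with $i<l$, we have $Y=tX_{il}$ for some $t\ne0$. Thus $\psi=2t^2\ne0$ there, and all three conditions hold. □

### D.2 From eigenpairs to children

**A competitor has the same derivative.** Cover the regular set by countably many open sets $U_\alpha$ on which $\Phi$ is a diffeomorphism. Put $\vartheta_\alpha=S_{K+1}\circ(\Phi|_{U_\alpha})^{-1}$. For each pair $\alpha,\beta$, the set where $\vartheta_\alpha=\vartheta_\beta$ but $\mathrm d\vartheta_\alpha\ne\mathrm d\vartheta_\beta$ lies locally in a hypersurface, so it is null. The critical values of $\Phi$ are null by Sard's theorem.

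The preimage of the union of these sets is null within the regular set, which has full measure. Thus, for almost every $H$, any $H'$ with the same $S_1,\dots,S_{K+1}$ is regular and has $\Theta_{H'}=\Theta_H$. Then $\mathcal Q_{H'}=\mathcal Q_H$. By (11) and Lemma 5, every eigenpair of every $H'_l$ is an eigenpair of some $H_k$.

**Orthogonality groups the eigenpairs.** For almost every $H$, no eigenvector of $H_k$ is orthogonal to an eigenvector of $H_{k'}$ with $k'\ne k$. To see this, fix $H_k$ with simple spectrum and one of its eigenvectors $u$. Orthogonality would force $\det[u,H_{k'}u,\dots,H_{k'}^{d-1}u]=0$. This is a nonzero polynomial in $H_{k'}$, and Fubini's theorem applies.

An orthonormal eigenbasis of $H'_l$ must therefore come from a single child. Hence $H'_l=H_{\sigma(l)}$ for some index $\sigma(l)$. A regular tuple has distinct entries, so $\sigma$ is a permutation.

Relabel the competitor so that its Hessians are $H_k$, its masses are $p'_k$ and its gradients are $g'_k$. For $0\le j<K$,
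$$\sum_k(p_k-p'_k)H_k^j=0,\qquad \sum_kH_k^j(p_kg_k-p'_kg'_k)=0.$$
The block matrix $(H_k^j)_{j,k}$ is invertible almost everywhere by Lemma 1(i). Thus $p'_k=p_k$ and $g'_k=g_k$.

### D.3 Why $K$ horizons do not suffice

Let the masses be equal and $K,d\ge2$. For a diagonal tuple $H$, form $H'$ by exchanging the first diagonal entries of $H_1$ and $H_2$. Then $\Phi(H)=\Phi(H')$.

The example in D.1 shows that the Jacobian of $\Phi$ is a nonzero polynomial on diagonal tuples. We can therefore choose $H$ with distinct positive diagonal entries so that both $H$ and $H'$ are regular. Since $d\ge2$, the tuple $H'$ is not a permutation of $H$.

By the inverse function theorem, every symmetric tuple near $H$ has a partner near $H'$ with the same first $K$ power sums. In a small enough neighborhood, the partner is positive definite and is not a permutation of that tuple. By D.2, their power sums of order $K+1$ differ almost everywhere in this neighborhood. With zero gradients, their maps agree through horizon $K$ and differ at horizon $K+1$. □

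## E Reconstruction from logged runs

This appendix proves Theorem 4. Write $x_{j,i}=\mathbf H^jJe_i$. The procedure handles these unknown vectors only through their inner products
$$\langle x_{l,i'},x_{j,i}\rangle=e_{i'}^\top S_{j+l}\,e_i. \tag{12}$$

**The procedure.** Initially keep the orthonormal vectors $x_{0,1},\dots,x_{0,d}$ and call every index $i$ active. At stage $j=1,2,\dots$, extend the runs from $0$ and from each active $e_i$ to horizon $2j$. By (1), this reveals $S_te_i$ for $t\le2j$ and $M_t$ for $t<2j$.

Process the active indices in increasing order. Equation (12) gives the inner products of $x_{j,i}$ with itself and with every kept vector. If $x_{j,i}$ is independent of the kept vectors, keep it. Otherwise record its expansion in them, deactivate $i$, and set $\kappa_i=j$. Stop when no index is active.

**Cost.** For a kept vector $x_{j,i}$, the vector $\mathbf Hx_{j,i}=x_{j+1,i}$ is either kept or expanded at the next stage. By induction, the vectors kept through stage $j$ span $\mathcal K_{j+1}$. Nothing is kept at stage $\nu$, so $\kappa_i\le\nu$.

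The kept vectors are independent and number $\sum_i\kappa_i$, so this sum is at most $Kd$. The total cost is
$$2\sum_i\kappa_i+2\max_i\kappa_i\le2Kd+2\nu.$$

**Correctness.** At termination, the kept vectors form a basis of the invariant space $\mathcal K_\nu$. The recorded expansions give the matrix of $\mathbf H$ in this basis. For each basis vector, both $J^\top x_{j,i}=S_je_i$ and $\gamma^\top x_{j,i}=M_j^\top e_i$ have been observed. We can therefore compute
$$S_te_i=J^\top\mathbf H^tx_{0,i},\qquad M_t^\top e_i=\gamma^\top\mathbf H^tx_{0,i}$$
for every $t$ and $i$.

Any competitor with the same maps through horizon $2\nu$ produces the same execution and the same output. The procedure is also correct for that competitor, so the two decompositions are equivalent.

**Lower bound.** A procedure that spends fewer than $D$ local steps never reaches horizon $D$. It receives identical logs from the two inequivalent partitions of Appendix B.4, so it errs on one of them. □
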